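\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Uniform Size of the Bootstrap Test of\\ $m$th-degree Inverse Stochastic Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang, Sun and Hu proved that their bootstrap test of $m$th-degree inverse stochastic dominance has the nominal level at a fixed null distribution whose limiting statistic is nondegenerate. We show that the same test, with no floor on its critical value, controls size uniformly over the null hypothesis, degenerate cases included. The distributions need only have bounded means and a minimal spread, with matched pairs bounded away from perfect dependence. The downward test has asymptotic size exactly $\alpha$ for every $\alpha<1/2$. With comparable sample sizes, so does the upward test for every $\alpha<1-2/\ee\approx0.264$. This constant is sharp: for $1-2/\ee\le\alpha<1/2$, the upward test overrejects at a fixed null with bounded support and continuous densities.
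\end{abstract}

\section{Introduction}

Income distributions with crossing generalized Lorenz curves cannot be ranked by second-degree dominance. \citet{AHM} rank them by two sequences of weaker criteria, upward and downward inverse stochastic dominance, which build on \citet{MS}. \citet{And} tests inverse stochastic dominance on a finite grid. \citet{JSH}, henceforth JSH, test it on the whole unit interval. They adapt the Lorenz dominance tests of \citet{BDB} and \citet{SB}, applying the bootstrap of \citet{FS} on an estimated contact set.

The main result of JSH, their Proposition 3.1, concerns a fixed pair of distributions with positive continuous densities and $2+\epsilon$ moments. It states that the test is consistent, and that the null rejection probability tends to $\alpha$ if the limiting distribution function of the statistic is continuous and strictly increasing at its $1-\alpha$ quantile. The last condition fails whenever the two curves meet only at the endpoint where both vanish. The statistic and the critical value then both tend to zero, and JSH point out that their result leaves the rejection rate undetermined. It also gives no uniformity over distributions.

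The usual remedy changes the test by bounding the critical value below with a positive constant \citep{AS,DH}. For ordinary stochastic dominance, \citet{LSW} instead obtain uniformity under a regularity condition on the null distributions. The closest recent work is that of \citet{BK}, who find necessary and sufficient conditions for weak convergence of the integrated quantile process and prove bootstrap consistency under them. Their theorems relax the density and moment assumptions of JSH at a fixed distribution, even to some laws with infinite mean, and we claim no novelty for that relaxation. See also \citet{Zou} on testing equality under weak moment conditions. Weak convergence, however, cannot compare two quantities that both tend to zero.

We determine the asymptotic size of the unmodified JSH test, for both of its statistics and every $m\ge3$. Nothing is assumed about the contact set, the local behavior of the curves, or the existence of densities. Proposition \ref{prop.main} shows that the size is exactly $\alpha$ if $\alpha<1/2$ in the downward case, and if $\alpha<1-2/\ee$ and the sample sizes are comparable in the upward case. Proposition \ref{prop.sharp} shows that the constant $1-2/\ee$ cannot be improved. It also shows that neither the first moment bound nor the condition on the sample sizes can be dropped.

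The proof separates two regimes. In the first, a Gaussian approximation is accurate relative to the vanishing scale of the statistic. In the second, which occurs only for upward dominance, a few of the smallest observations may drive the statistic and the bootstrap may be inconsistent. We show that the statistic is then negligible compared with a bootstrap standard deviation, so that only the sign of a bootstrap fluctuation matters. The constant $1-2/\ee$ is the limiting probability that a given observation is resampled at least twice.

Several tools are borrowed. The expansion in the distribution function is classical for $L$-statistics, and ours is a weighted version of the one in \citet[Lemmas 2.4 and 3.4]{BK}. We use Lindeberg's method with a smoothed maximum as in \citet{Cha}; see also \citet{CCK}. Deriving regularity of a convex Gaussian functional from concavity properties of Gaussian measures is standard \citep{DLS}.

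\emph{\textbf{Notation.}} We write $x_+=\max\{x,0\}$ and $\|\cdot\|_\infty$ for the supremum norm. Integrals in $x$ or $y$ without limits are over $[0,\infty)$. The law of the data may change with the index $n$, which we usually suppress. The symbols $\PP$, $E$, $O_P$ and $o_P$ refer to the joint law of the data and the bootstrap weights, while $\PP^*$ and $E^*$ are conditional on the data. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We abbreviate ``with probability approaching one'' to w.p.a.1, and set $\alpha_0=1-2/\ee$.

\section{Hypotheses for $m$th-degree Inverse Stochastic Dominance}

For $j=1,2$, let $F_j$ be a distribution function on $[0,\infty)$ with quantile function $Q_j$ and mean $\mu_j$. Fix $\kappa\in(0,1/2)$.

\begin{assumption}\label{ass.dist}
For $j=1,2$, $\mu_j\le1/\kappa$ and $Q_j(1-\kappa)-Q_j(\kappa)\ge\kappa$.
\end{assumption}

Any two nondegenerate distributions with finite means satisfy this for some $\kappa$. Fix $m\ge3$ and put $k=m-1\ge2$. For $p,t\in[0,1]$ and $q=1-p$, define
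\begin{align*}
\text{upward case:}\quad&J_p(t)=\frac{(p-t)_+^{k-1}}{(k-1)!},&&\omega(p)=p^{k-1};\\
\text{downward case:}\quad&J_p(t)=\frac{q^{k-1}-(t-p)_+^{k-1}}{(k-1)!},&&\omega(p)=q^{k-2},
\end{align*}
with $0^0=1$. With $g_p(u)=\int_u^1J_p(t)\dd t$, let
\begin{equation}\label{eq.Lambda}
\Lambda_j(p)=\int_0^1J_p(t)Q_j(t)\dd t=\int g_p(F_j(x))\dd x .
\end{equation}
This is the curve $\Lambda_j^m$ of JSH in the upward case and their $\tilde\Lambda_j^m$ in the downward case.

\begin{definition}
$F_1$ dominates $F_2$ in the sense of $m$th-degree upward (downward) inverse stochastic dominance if $\Lambda_1\ge\Lambda_2$ on $[0,1]$ in the upward (downward) case.
\end{definition}

With $\phi=\Lambda_2-\Lambda_1$, the hypotheses in either case are
\[
\mathrm H_0:\phi(p)\le0\text{ for all }p\in[0,1],\qquad \mathrm H_1:\phi(p)>0\text{ for some }p\in[0,1].
\]
Let $\bar J_p=J_p/\omega(p)$, with $\bar J_p=0$ if $\omega(p)=0$. Then
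\begin{equation}\label{eq.J}
0\le\bar J_p(t)\le1-t .
\end{equation}
Both $\omega(p)$ and $\bar J_p(t)$ are nondecreasing in $p$ in the upward case and nondecreasing in $q$ in the downward case. These facts are immediate in the upward case. In the downward case, $J_p(t)=q^{k-1}f((1-t)/q)/(k-1)!$, where $f(z)=1-(1-z)_+^{k-1}$ is concave and $\min\{z,1\}\le f(z)\le\min\{(k-1)z,1\}$. This gives the same facts, and also
\begin{equation}\label{eq.Jdown}
q\,\omega(p)(1-t)/(k-1)!\le J_p(t)\le q\qquad\text{(downward case)}.
\end{equation}

\section{Test Formulation}

We observe i.i.d.\ samples $\{X_i^j\}_{i=1}^{n_j}$ from $F_j$. Let $T=T_n=n_1n_2/(n_1+n_2)$ and $\lambda_j=T/n_j$, so that $\lambda_1+\lambda_2=1$.

\begin{assumption}\label{ass.data}
$T_n\to\infty$, and one of the following holds.
\begin{enumerate}
\item Independent samples: the two samples are mutually independent.
\item Matched pairs: $n_1=n_2$, the pairs $(X_i^1,X_i^2)$ are i.i.d., and the maximal correlation of $X^1$ and $X^2$ is at most $1-\kappa$.
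\end{enumerate}
\end{assumption}

For a given sampling framework, let $\mathcal P_\kappa$ be the set of laws $P$ of $(X^1,X^2)$ allowed by Assumptions \ref{ass.dist} and \ref{ass.data}. Let $\mathcal P^0_\kappa$ be the subset on which $\mathrm H_0$ holds. All lemmas below concern an arbitrary sequence $P_n\in\mathcal P_\kappa$.

Replacing $F_j$ by the empirical distribution function $\hat F_j$ defines $\hat Q_j$ and $\hat\phi$. For closed $B\subset[0,1]$, let
\[
\mathcal S_B(h)=\sup_{p\in B}h(p)_+,\qquad \mathcal I_B(h)=\int_Bh(p)_+\dd p .
\]
Throughout, $\FF$ is $\mathcal S$ or $\mathcal I$, and the subscript is omitted when $B=[0,1]$. The test statistic and the estimation error are
\[
\hat\Theta=\sqrt T\,\FF(\hat\phi),\qquad Z=\sqrt T(\hat\phi-\phi).
\]

Call a measurable function $K$ on $[0,1]$ a \emph{kernel} if $0\le K(u)\le d(1-u)$ for some $d<\infty$. For a kernel $K$, define
\[
H_j[K](x)=\int_x^\infty K(F_j(y))\dd y,\qquad
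L(K)=\sqrt T\sum_{j=1}^2(-1)^{j+1}\int K(F_j)(\hat F_j-F_j)\dd x .
\]
The $j$th integral in $L(K)$ is the centered sample mean of the bounded variables $H_j[K](X_i^j)$. The covariance of $H_j[K](X^j)$ and $H_j[K'](X^j)$ is
\begin{equation}\label{eq.cov}
\langle K,K'\rangle_j=\iint K(F_j(x))K'(F_j(y))\,F_j(x\wedge y)\{1-F_j(x\vee y)\}\dd x\dd y .
\end{equation}
Put $\langle\cdot,\cdot\rangle=\sum_j\lambda_j\langle\cdot,\cdot\rangle_j$, $s_j(K)^2=\langle K,K\rangle_j$, $s(K)^2=\langle K,K\rangle$, and $\sigma(p)=s(J_p)$.

\begin{lemma}\label{lem.s}
The form $\langle\cdot,\cdot\rangle$ is nonnegative on kernels and nondecreasing in each argument. For every kernel $K$:
\begin{enumerate}
\item $\kappa s(K)^2\le Var(L(K))\le2s(K)^2$;
\item $s(K)\ge\kappa^2\inf_{\kappa\le u\le1-\kappa}K(u)$;
\item if $K$ vanishes on $[a,1]$, then $(1-a)\int F_jK(F_j)\dd x\le\sqrt a\,s_j(K)$.
\end{enumerate}
\end{lemma}

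\subsection{Bootstrap Approximation}

The construction of the critical value is that of JSH. Let $\hat F_j^*(x)=n_j^{-1}\sum_iW_i^j1(X_i^j\le x)$, where $W^j$ is multinomial with $n_j$ trials and equal probabilities, independent of the data. The vectors $W^1$ and $W^2$ are independent for independent samples and equal for matched pairs. This defines $\hat\phi^*$ and $Z^*=\sqrt T(\hat\phi^*-\hat\phi)$. Define $L^*(K)$ like $L(K)$, with $\hat F_j^*-\hat F_j$ in place of $\hat F_j-F_j$.

Let $\hat H_j[K]$ be $H_j[K]$ computed from $\hat F_j$. Let $\hat\sigma^2(p)$ estimate $Var(L(J_p))$ through the sample variances, and for matched pairs the sample covariance, of the variables $\hat H_j[J_p](X_i^j)$. This is the JSH estimator, as one sees by repeatedly integrating the identity $\hat Q_j(t)\wedge x=\hat Q_j(t)-\int_x^\infty1(\hat F_j(y)<t)\dd y$ in $t$. For a fixed $\xi>0$, put $\hat v=\max\{\hat\sigma^2,\xi\}^{1/2}$. By \eqref{eq.J}, with $\bar X^j$ the sample means,
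\begin{equation}\label{eq.v}
\sqrt\xi\le\hat v(p)\le\sqrt\xi+\bar X^1+\bar X^2 .
\end{equation}
The estimated contact set is
\[
\hat B=\{p\in[0,1]:|\sqrt T\hat\phi(p)|\le\tau_n\hat v(p)\}.
\]

\begin{assumption}\label{ass.tau}
$\tau_n\to\infty$ and $\tau_n/\sqrt{T_n}\to0$.
\end{assumption}

For closed $B$, let $\hat c(B)=\inf\{t:\PP^*(\FF_B(Z^*)\le t)\ge1-\alpha\}$. The rule is
\begin{equation}\label{eq.rule}
\text{reject }\mathrm H_0\text{ if }\hat\Theta>\hat c(\hat B).
\end{equation}
JSH take suprema of $h$ rather than $h_+$. This makes no difference, since $\hat\phi$ and $Z^*$ vanish at an endpoint that belongs to $\hat B$.

The next lemma bounds the errors in a way that keeps track of their local scale.

\begin{lemma}\label{lem.lin}
\begin{enumerate}
\item There is a random variable $R$ with $ER\le4/\kappa$ such that, for all $p$,
\[
|Z(p)-L(J_p)|+|Z^*(p)-L^*(J_p)|\le\omega(p)R/\sqrt T .
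\]
\item Let $\mathcal K$ be a countable family of kernels, totally ordered pointwise and bounded above by a kernel $K$ with $K(u)\le d(1-u)$. Then
\[
E\sup_{K'\in\mathcal K}|L(K')|^4+E\sup_{K'\in\mathcal K}|L^*(K')|^4\le Cs(K)^2\{s(K)^2+d^2/T\}.
\]
\item $\|Z\|_\infty+\|Z^*\|_\infty=O_P(1)$.
\end{enumerate}
Of the conditions defining $\mathcal P_\kappa$, only the bound on the means is needed here.
\end{lemma}

\subsection{Asymptotic Properties of the Test}

For closed $B$, let $K_B=\int_BJ_p\dd p$ and define
\[
\rho(B)=\begin{cases}\max_{p\in B}\sigma(p),&\FF=\mathcal S,\\ s(K_B),&\FF=\mathcal I,\end{cases}
\qquad\quad\nu(B)=\FF_B(\omega).
\]
Thus $\rho(B)$ is the scale of the fluctuations of $\FF_B(Z)$, and $\nu(B)/\sqrt T$ is the scale of the linearization error. The bootstrap works whenever the first dominates the second, however small both are.

\begin{lemma}\label{lem.gauss}
Let $\alpha\in(0,1/2)$, and let $B_n$ be nonrandom closed sets with $\nu(B_n)>0$ and $\sqrt T\rho(B_n)/\nu(B_n)\to\infty$. Then, for any random variables $\epsilon_n=o_P(\rho(B_n))$,
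\[
\PP\big(\FF_{B_n}(Z)+\epsilon_n>\hat c(B_n)\big)\to\alpha .
\]
\end{lemma}

We now choose the sets. Suppose that $\mathrm H_0$ and Assumption \ref{ass.tau} hold. Let $M=\tau_n\sqrt\xi/4$ and, in the upward case, $p_0=\max\{p:\sqrt T\phi(p)\ge-M\}$. Define
\begin{equation}\label{eq.B}
B=\begin{cases}\{p\in[0,p_0]:\sqrt T\phi(p)\ge-2M\}&\text{in the upward case},\\ \{p\in[0,1]:\sqrt T\phi(p)\ge-2M\}&\text{in the downward case}.\end{cases}
\end{equation}
If $\|Z\|_\infty<M$, then $\hat\phi<0$ off $B$ and $|\sqrt T\hat\phi|\le3M\le\tau_n\hat v$ on $B$. Since $\sqrt T\hat\phi\le Z$, it follows that w.p.a.1,
\begin{equation}\label{eq.reduce}
B\subset\hat B,\qquad\hat c(B)\le\hat c(\hat B),\qquad\hat\Theta\le\FF_B(Z).
\end{equation}
We will see that Lemma \ref{lem.gauss} always applies to $B$ in the downward case. In the upward case it applies if
\[
\Gamma_n=\sqrt T\,s(K_B)\Big/\int_B\omega(p)\dd p
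\]
diverges. The next two lemmas handle bounded $\Gamma_n$.

\begin{lemma}\label{lem.poisson}
Let $W_1,W_2,\ldots$ be independent Poisson variables with mean one. Then
\[
\liminf_{\delta\downarrow0}\ \inf_y\ \PP\Big(\sum_iy_i(W_i-1)>\delta\Big)\ge\alpha_0,
\]
where the infimum is over real vectors $y$ of any finite length with $\sum_iy_i^2=1$.
\end{lemma}

\begin{assumption}\label{ass.bal}
The ratio $n_1/n_2$ is bounded away from zero and infinity.
\end{assumption}

\begin{lemma}\label{lem.flat}
In the upward case, suppose that $P_n\in\mathcal P_\kappa^0$, Assumptions \ref{ass.tau} and \ref{ass.bal} hold, and $\Gamma_n$ is bounded. If $\alpha<\alpha_0$, then $\PP(\hat\Theta>\hat c(\hat B))\to0$.
\end{lemma}

We can now state the main result. Write $\pi_n(P)$ for the rejection probability of \eqref{eq.rule} under $P$.

\begin{proposition}\label{prop.main}
Let $m\ge3$, $\FF\in\{\mathcal S,\mathcal I\}$, $\kappa\in(0,1/2)$ and $\alpha\in(0,1/2)$. Suppose that Assumptions \ref{ass.data} and \ref{ass.tau} hold.
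\begin{enumerate}
\item The downward test satisfies
\[
\lim_{n\to\infty}\ \sup_{P\in\mathcal P_\kappa^0}\pi_n(P)=\alpha .
\]
So does the upward test if $\alpha<1-2/\ee$ and Assumption \ref{ass.bal} holds.
\item For either test, let $P\in\mathcal P_\kappa^0$ be fixed and $B_0=\{p:\phi(p)=0\}$. If $\liminf_n\rho(B_0)>0$, then $\pi_n(P)\to\alpha$.
\item For either test, $\pi_n(P_n)\to1$ along every sequence $P_n\in\mathcal P_\kappa$ with $\sqrt T\FF(\phi)\to\infty$.
\end{enumerate}
\end{proposition}

Part (i) is the main contribution. Every distribution considered by JSH lies in some $\mathcal P_\kappa$, so part (i) covers the degenerate nulls that they leave open. It justifies, at all conventional levels, the unadjusted critical value used in their simulations.

Parts (ii) and (iii) recover their Proposition 3.1 for $\mathcal S$, $\mathcal I$ and $\alpha<1/2$. Indeed, under their assumptions $s_j(J_p)>0$ except at one endpoint. The condition in (ii) then says that $B_0$ contains a second point ($\mathcal S$) or has positive measure ($\mathcal I$). Otherwise their limiting statistic is identically zero.

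\section{Sharpness of the Conditions}

The following examples all use independent samples and take $\tau_n$ to satisfy Assumption \ref{ass.tau}.

\begin{proposition}\label{prop.sharp}
\begin{enumerate}
\item Consider the upward test with any $m\ge3$, either $\FF$, and $n_1=n_2=n$. There is a fixed $P$ satisfying $\mathrm H_0$ such that
\[
\limsup_{n\to\infty}\pi_n(P)>\alpha\qquad\text{for every }\alpha\in[1-2/\ee,\,1/2).
\]
Each $F_j$ is supported on a bounded interval and has a density that is continuous and positive in its interior.
\item Consider the downward test with $m=3$, $\FF=\mathcal S$, $n_1=n_2=n$ and $\tau_n=n^{o(1)}$. There are $P_n$ satisfying $\mathrm H_0$ and the spread condition of Assumption \ref{ass.dist}, with bounded $r$th moments for every $r\in(0,1)$, such that $\pi_n(P_n)\to1$ for every $\alpha$.
\item Consider the upward test with any $m\ge3$, either $\FF$, and $n_1=n_2^5$. There are $P_n\in\mathcal P^0_{1/5}$ such that $\pi_n(P_n)\to1$ for every $\alpha$.
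\end{enumerate}
\end{proposition}

The distribution in (i) satisfies the assumptions of JSH. Hence, for $\alpha<1/2$ and independent samples of equal size, their upward test has asymptotic level $\alpha$ at every null in their model \emph{if and only if} $\alpha<1-2/\ee$. Part (ii) shows that uniform size control asks for more than weak convergence at a fixed law, for which a moment of order $2/3$ is enough \citep{BK}. We do not claim that the moment bound is the weakest possible for the other versions of the test.

\section{Proofs of Results}

\begin{proof}[Proof of Lemma \ref{lem.s}]
The first statement is clear from \eqref{eq.cov}. For independent samples, $Var(L(K))=s(K)^2$. For matched pairs, $|Var(L(K))-s(K)^2|\le(1-\kappa)s_1(K)s_2(K)\le(1-\kappa)s(K)^2$. This proves (i).

For (ii), restrict \eqref{eq.cov} to $x,y\in[Q_j(\kappa),Q_j(1-\kappa))$. This interval has length at least $\kappa$, and on it $\kappa\le F_j<1-\kappa$.

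For (iii), let $U$ be uniform on $(0,1)$. Then $H_j[K](Q_j(U))=\int K(F_j)1(U\le F_j)\dd x$. Its covariance with $1(U\le a)$ is $(1-a)\int F_jK(F_j)\dd x$, and the Cauchy--Schwarz inequality applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.lin}]
(i). We claim that for $u\in(0,1]$ and $v\in[0,1]$,
\begin{equation}\label{eq.taylor}
|g_p(v)-g_p(u)+J_p(u)(v-u)|\le\omega(p)(v-u)^2/u .
\end{equation}
In the downward case, $J_p$ is Lipschitz with constant $\omega(p)$, which suffices. In the upward case it is Lipschitz with constant $p^{k-2}$, which suffices if $u\le p$. If $u>p>0$, the left side equals $g_p(v)$, and $g_p(v)\le p^k(1-v/p)_+^2\le p^k(1-v/u)^2$. The case $p=0$ is trivial.

Apply \eqref{eq.taylor} in \eqref{eq.Lambda} with $u=F_j(x)$ and $v=\hat F_j(x)$ or $\hat F_j^*(x)$. Almost surely, both vanish wherever $F_j$ does. This gives (i) with
\[
R=T\sum_j\int_{\{F_j>0\}}\frac{2(\hat F_j-F_j)^2+(\hat F_j^*-F_j)^2}{F_j}\dd x .
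\]
The numerator has mean at most $4F_j(1-F_j)/n_j$, so $ER\le4\sum_j\lambda_j\mu_j\le4/\kappa$.

(ii). Fix $j$ and a median $x_0$ of $F_j$, and let $f_{K'}=H_j[K']-H_j[K'](x_0)$. The class $\{f_{K'}:K'\in\mathcal K\}$ has envelope $f=|f_K|\le d/\kappa$. Since $H_j[K]$ is monotone, $H_j[K](x_0)$ is a median of $H_j[K](X^j)$. A median lies within one standard deviation of the mean, so $Ef(X^j)^2\le2s_j(K)^2$.

If $K'\le K''$, then $f_{K'}$ and $f_{K''}$ have the same sign and $|f_{K'}|\le|f_{K''}|$. Hence $(f_{K''}-f_{K'})^2\le f_{K''}^2-f_{K'}^2$. In $L^2$ of any probability measure, the class is therefore covered by at most $1+\epsilon^{-2}$ balls of radius $\epsilon\|f\|_2$. By Theorem 2.14.1 of \citet{VW}, for a class with bounded uniform entropy integral, the fourth moment of the supremum of the empirical process is at most
\[
CE\Big(n_j^{-1}\sum_if(X_i^j)^2\Big)^2\le C\{(Ef^2)^2+Ef^4/n_j\}\le Cs_j(K)^2\{s_j(K)^2+d^2/n_j\}.
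\]
Applying the theorem conditionally on the data and then taking expectations gives the same bound for the bootstrap process. Multiply by $\lambda_j^2$ and sum over $j$.

(iii). Combine (i) and (ii), with $\mathcal K=\{J_p:p\text{ rational}\}$ and $K(u)=1-u$.
\end{proof}

We record a consequence for later use. Let $\GG$ be the centered Gaussian process with the covariance of $L$. It is the finite-dimensional limit of $L$ when both sample sizes are multiplied by an integer tending to infinity. So Lemma \ref{lem.lin}(ii) also holds for $\GG$. We identify $L$, $L^*$ and $\GG$ with the functions $p\mapsto L(J_p)$, and so on.

The function $\sigma$ is continuous and monotone. Nonnegativity of $\langle\cdot,\cdot\rangle$ gives $s(|J_p-J_{p'}|)^2\le|\sigma(p)^2-\sigma(p')^2|$. By Kolmogorov's criterion in the time scale $\sigma^2$, we may take $\GG$ continuous. For $t_0\le\cdots\le t_N$, let
\[
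\operatorname{osc}(h)=\max_l\sup_{t_{l-1}\le p\le t_l}|h(p)-h(t_{l-1})|,\qquad\Delta=\max_l|\sigma(t_l)^2-\sigma(t_{l-1})^2| .
\]
Apply Lemma \ref{lem.lin}(ii) to the kernels $|J_p-J_{t_{l-1}}|$ in each cell, and sum over the cells. With maxima taken over $[t_0,t_N]$, this gives
\begin{equation}\label{eq.osc}
E\operatorname{osc}(h)^4\le C\max\sigma^2\cdot\big(\Delta+\max\omega^2/T\big),\qquad h\in\{L,L^*,\GG\}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem.gauss}]
Write $B,\rho,\nu$ for $B_n,\rho(B_n),\nu(B_n)$, and let $\Psi$ be the distribution function of $\FF_B(\GG)$.

\emph{Step 1: the size of the third moments.} Let $b=(\sigma^2\omega/\sqrt T)^{1/3}+\omega/\sqrt T$. We show that
\[
\beta:=\FF_B(b)/\rho\to0 .
\]
For $\mathcal S$ this is immediate. For $\mathcal I$, let $B_t=\{p\in B:s(\bar J_p)>t\}$. The kernels $\bar J_p$ are totally ordered, so $\langle\bar J_p,\bar J_{p'}\rangle\ge t^2$ for $p,p'\in B_t$. Hence $\rho\ge t\int_{B_t}\omega\dd p$, and
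\[
\int_B\sigma^{2/3}\omega^{1/3}\dd p=\int_Bs(\bar J_p)^{2/3}\omega\dd p\le\int_0^\infty\tfrac23t^{-1/3}\min\{\nu,\rho/t\}\dd t=3\rho^{2/3}\nu^{1/3}.
\]
Since $\nu/\sqrt T=o(\rho)$, the claim follows.

\emph{Step 2: Gaussian approximation.} Let $\Pi$ be the distribution function of $\FF_B(Z)$ or the conditional distribution function of $\FF_B(Z^*)$. We show that for each $\epsilon>0$ and each nonrandom sequence $t=t_n$,
\begin{equation}\label{eq.sandwich}
\Psi(t-\epsilon\rho)-o_P(1)\le\Pi(t)\le\Psi(t+\epsilon\rho)+o_P(1).
\end{equation}
By Lemma \ref{lem.lin}(i), replacing $Z,Z^*$ by $L,L^*$ changes $\FF_B$ by at most $\nu R/\sqrt T=o_P(\rho)$. So it suffices to treat $L$ and $L^*$.

Write $L=\sum_iY_i$, with one independent centered summand for each observation, or for each pair under matched sampling. The summands form two i.i.d.\ groups, or one. Likewise $L^*=\sum_iY_i^*$, where $Y_i^*$ is a random draw from its group minus the group average $\bar Y$. In law, $\GG=\sum_iY_i'$, where the $Y_i'$ are independent Gaussian processes, independent of everything else, with the covariances of the $Y_i$.

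We have $|Y_i|\le C\omega/\sqrt T\le Cb$ and $\sum_iEY_i^2\le2\sigma^2$. Therefore
\begin{equation}\label{eq.mom}
\sum_iE\big(|Y_i|^3+|Y_i^*|^3+|Y_i'|^3\big)\le Cb^3,\qquad\sum_iEY_i^4\le Cb^4 .
\end{equation}
Let $\delta_i(p,p')=E^*[Y_i^*(p)Y_i^*(p')]-E[Y_i(p)Y_i(p')]$. Summing over a group of size $n'$,
\begin{equation}\label{eq.delta}
\sum_iE|\delta_i(p,p')|\le\Big(\sum_iE[Y_i(p)^2Y_i(p')^2]\Big)^{1/2}+n'E|\bar Y(p)\bar Y(p')|\le Cb(p)b(p').
\end{equation}

Next we smooth $\FF_B$. For $\mathcal I$, let
\[
\tilde\FF(h)=\int_Bb\log(1+\ee^{h/b})\dd p ,
\]
where $b>0$ except possibly at one endpoint. Then $|\tilde\FF-\FF_B|\le\beta\rho$. For $r\le3$, the $r$th derivative of $\tilde\FF$ at $h$ in direction $y$ is $\int_Ba_ry^rb^{1-r}\dd p$, where $|a_r|\le1$ and $a_r$ does not depend on $y$.

For $\mathcal S$, fix $N$ and divide the convex hull of $B$ into $N$ cells with $\Delta\le\rho^2/N$. Choose one point $p_l\in B$ in each cell that meets $B$, and let
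\[
\tilde\FF(h)=\frac\rho N\log\Big(1+\sum_l\ee^{Nh(p_l)/\rho}\Big).
\]
Then $|\tilde\FF(h)-\FF_B(h)|\le\rho\log(N+1)/N+2\operatorname{osc}(h)$. By \eqref{eq.osc}, $E\operatorname{osc}(h)^4\le C\rho^4(1/N+o(1))$ for $h\in\{L,L^*,\GG\}$, with $C$ independent of $N$.

Let $\chi$ be a fixed bounded function with three bounded continuous derivatives, and put $f(h)=\chi((\tilde\FF(h)-t)/\rho)$. For both functionals and $r=2,3$, the chain rule expresses the $r$th derivative of $f$ at $h$ in direction $y$ as
\[
\int_{B^r}a(h;u_1,\ldots,u_r)\prod_{l=1}^r\frac{y(u_l)}{b(u_l)}\ \zeta_r(\mathrm du_1\cdots\mathrm du_r),\qquad|a|\le1 .
\]
Here $\zeta_r$ is a nonrandom measure of mass at most $C_{\chi,N}(\beta+\beta^3)$, and $0/0=0$, since all our processes vanish where $b$ does. For $\mathcal I$, $\zeta_r$ is a sum of products of the measure $b\dd p/\rho$, placed on $B^r$ and its diagonals. For $\mathcal S$, it is a multiple of the $r$-fold product of the measure with mass $b(p_l)/\rho$ at each $p_l$.

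Now replace $Y_i^*$ by $Y_i'$ one index at a time, conditionally on the data, and expand $f$ around the sum of the other terms. The first-order terms have conditional mean zero. The second-order terms are bounded by \eqref{eq.delta}. The third-order remainders are bounded by \eqref{eq.mom} and H\"older's inequality. The same replacement for $Y_i$ has no second-order error. Thus
\[
|Ef(L)-Ef(\GG)|+E|E^*f(L^*)-Ef(\GG)|\le C_{\chi,N}(\beta+\beta^3)\to0 .
\]
Take $\chi$ to be a smooth upper or lower approximation to the indicator of a half-line. Letting $n\to\infty$, and then $N\to\infty$ in the case of $\mathcal S$, gives \eqref{eq.sandwich}.

\emph{Step 3: regularity of $\Psi$.} Fix $0<\eta<\min\{\alpha,1/2-\alpha\}$. Let $c^\pm$ be the $1-\alpha\pm\eta$ quantiles of $\Psi$, and put $\theta=1-\alpha-\eta>1/2$. We claim that there are $\epsilon_0,c_0>0$, independent of $n$, with
\begin{equation}\label{eq.lower}
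\Psi(c^--2\epsilon_0\rho)\ge c_0 .
\end{equation}

For $\mathcal I$, the difference $\mathcal I_B(\GG)-\mathcal I_B(-\GG)=\int_B\GG\dd p$ is normal with variance at least $\kappa\rho^2$. Both terms have law $\Psi$. So for any interval $I$ of length $2\epsilon_0\rho$,
\[
2\PP(\mathcal I_B(\GG)\in I)-1\le\PP\Big(\Big|\int_B\GG\dd p\Big|\le2\epsilon_0\rho\Big)\le2\epsilon_0/\sqrt\kappa .
\]
Hence $\Psi(c^--2\epsilon_0\rho)\ge\theta-1/2-\epsilon_0/\sqrt\kappa$, which is positive for small $\epsilon_0$.

For $\mathcal S$, some $\GG(p)$ with $p\in B$ has variance at least $\kappa\rho^2$. So $c^-\ge4\epsilon_0\rho$, where $4\epsilon_0/\sqrt\kappa>0$ is the standard normal $\theta$ quantile. Choose $N$ in Step 2 so that $\operatorname{osc}(\GG)\le\epsilon_0\rho/2$ with probability at least $3/4$. With probability at least $3/4$, the values of $\GG$ at the cell endpoints lie in $[-C\rho,C\rho]^{N+1}$. Cover this set by a bounded number of cubes of side $\epsilon_0\rho$. For one cube, the event that these values lie in it and $\operatorname{osc}(\GG)\le\epsilon_0\rho/2$ has probability at least $c$. If this event holds for both $\GG$ and an independent copy $\GG'$, then $|\GG-\GG'|\le2\epsilon_0\rho$ on $B$. As $(\GG-\GG')/\sqrt2$ has the law of $\GG$, we get $\Psi(2\epsilon_0\rho)\ge c^2$. This proves \eqref{eq.lower}.

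Gaussian measures are log-concave \citep{Bor} and $\FF_B$ is convex, so $\log\Psi$ is concave. It lies in $[\log c_0,0]$ on $[c^--2\epsilon_0\rho,\infty)$. Therefore $\log\Psi$, and hence $\Psi$, is Lipschitz on $[c^--\epsilon_0\rho,\infty)$ with constant $\log(1/c_0)/(\epsilon_0\rho)$.

\emph{Step 4: conclusion.} Steps 2 and 3 give $\PP^*(\FF_B(Z^*)\le c^\pm)\to1-\alpha\pm\eta$ in probability, so $c^-\le\hat c(B)\le c^+$ w.p.a.1. They also give $\PP(\FF_B(Z)+\epsilon_n>c^\pm)\to\alpha\mp\eta$. Let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.poisson}]
We use the Berry--Esseen inequality for Poisson random sums of \citet[Section 3]{KS}. It states that the standardized sum of a Poisson($\lambda$) number of i.i.d.\ copies of $Y$ is within Kolmogorov distance $0.3051\,E|Y|^3/(\sqrt\lambda(EY^2)^{3/2})$ of the standard normal law. Let $Y$ be a uniformly chosen entry of $y$ and let $\lambda$ be the length of $y$. With $S=\sum_iy_i(W_i-1)$ and $\ell=\sum_i|y_i|^3\le1$, we obtain
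\begin{equation}\label{eq.BE}
\PP(S>\delta)\ge0.5-0.31\ell-0.4\delta\ge0.19-0.4\delta .
\end{equation}
If $\ell\le0.76$, the first bound is at least $0.2644-0.4\delta$, and $\alpha_0<0.2643$.

Suppose that $\ell>0.76$, and let $a=|y_1|=\max_i|y_i|$. Then $a\ge\ell>1/\sqrt2$ and $\ell\le a^3+(1-a^2)^{3/2}$. The last expression is increasing on $[1/\sqrt2,1]$ and is below $0.757$ at $a^2=5/7$. So $a^2>5/7$. Write
\[
(S-\delta)/a=\pm(W_1-1)+V,
\]
where $V$ is independent of $W_1$, with mean $-\delta/a\ge-2\delta$ and variance $v<2/5$.

If $v\le\delta$, then $\PP(S>\delta)\ge\min\{\PP(W_1\ge2),\PP(W_1=0)\}\PP(V>-1)\ge\alpha_0-O(\delta)$.

If $v>\delta$, apply \eqref{eq.BE} to the standardized $V$, and use Cantelli's inequality. Uniformly as $\delta\downarrow0$,
\[
\PP(V>0)\ge0.19-o(1),\quad\PP(V\le-1)\le\tfrac27+o(1),\quad\PP(V\le-2)\le\tfrac1{11}+o(1).
\]
Condition on $V$, and note that $\PP(W_1\ge3)<0.081$. With the plus sign,
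\[
\PP(S>\delta)\ge\alpha_0+\frac{\PP(V>0)}{\ee}-\frac{\PP(V\le-1)}{2\ee}-0.081\,\PP(V\le-2)\ge\alpha_0+0.009-o(1).
\]
With the minus sign, $\PP(S>\delta)\ge\{\PP(V>-1)+\PP(V>0)\}/\ee\ge0.33-o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.flat}]
All statements are for large $n$. By Assumption \ref{ass.bal}, $s_j\le Cs$ and $n_j\le CT$. For $p>0$, define
\[
A_j(p)=\frac{\Lambda_j(p)}{p^k}=\frac1{k!}\int(1-F_j/p)_+^k\dd x,\qquad A=A_2-A_1=\frac{\phi}{p^k}.
\]
Each $A_j$ is nondecreasing and at most $1/\kappa$. Thus $|\phi(p)|\le p^k/\kappa$, which gives $p_0\ge T^{-1/4}$. Since $\partial g_p/\partial p=J_p$, \eqref{eq.J} shows that $\phi$ is Lipschitz with constant $1/\kappa$.

\emph{Step 1: $p_0\le1-\kappa/2$ and $B=[0,p_0]$.} If $p_0>1-\kappa/2$, then $B\cap[1-3\kappa/4,1]$ contains $[p_0-\kappa M/\sqrt T,p_0]$. So $K_B\ge cM/\sqrt T$ on $[\kappa,1-\kappa]$. Lemma \ref{lem.s}(ii) gives $\Gamma_n\ge cM$, a contradiction. Hence $p_0\le1-\kappa/2$, and $\sqrt T\phi(p_0)=-M$.

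If $B\ne[0,p_0]$, there is $p_1\in(0,p_0)$ with $\sqrt T\phi(p_1)=-2M$ and $[p_1,p_0]\subset B$. Then
\[
\frac M{\sqrt Tp_1^k}\le A(p_0)-A(p_1)\le A_2(p_0)-A_2(p_1)=\int F_2\int_{p_1}^{p_0}p^{-2}\bar J_p(F_2)\dd p\dd x .
\]
Since $\bar J_p(u)$ is nondecreasing in $p$, its average on $[p_1,p_0]$ with weight $p^{-2}$ is at most its average with weight $p^{k-1}$. Therefore
\[
\int_{p_1}^{p_0}p^{-2}\bar J_p(u)\dd p\le\frac{k(p_0-p_1)}{p_0p_1(p_0^k-p_1^k)}K_B(u)\le\frac{k}{p_1p_0^k}K_B(u).
\]
The kernel $K_B$ vanishes on $[p_0,1]$, so Lemma \ref{lem.s}(iii) yields
\[
\frac M{\sqrt T}\le\frac k{p_0}\int F_2K_B(F_2)\dd x\le\frac{Cs(K_B)}{\sqrt{p_0}} .
\]
As $\int_B\omega\dd p\le\sqrt{p_0}$, we again get $\Gamma_n\ge cM$, a contradiction.

So $B=[0,p_0]$ and $K_B=p_0^kK_0/k!$, where $K_0(u)=(1-u/p_0)_+^k$. Put $a=p_0/4$. Boundedness of $\Gamma_n$ and Lemma \ref{lem.s}(iii) now give
\begin{equation}\label{eq.flat}
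s(K_0)\le C/\sqrt T,\qquad\int F_jK_0(F_j)\dd x\le C\sqrt{a/T}.
\end{equation}

\emph{Step 2: an upper bound on the statistic.} Checking $u<a$ and $u\ge a$ separately shows that $K_0(u)-(1-u/a)_+^k\le C(u/a)K_0(u)$. By \eqref{eq.flat}, for $p\in[a,p_0]$,
\[
A(p)\le A(p_0)+A_1(p_0)-A_1(a)\le-\frac M{\sqrt Tp_0^k}+\frac C{\sqrt{aT}}\le-\frac M{2\sqrt Tp_0^k}.
\]
Hence $\sqrt T\phi\le-cM$ on $[a,1]$. By Lemma \ref{lem.lin}(iii) and \eqref{eq.reduce}, w.p.a.1,
\begin{equation}\label{eq.neg}
\sqrt T\hat\phi\le-cM\text{ on }[a,1]\qquad\text{and}\qquad[0,p_0]\subset\hat B .
\end{equation}
The test cannot reject if $\hat\Theta=0$. We therefore work on the event that \eqref{eq.neg} holds and $\hat\Theta>0$. Let $\hat p\in(0,a)$ be the smallest maximizer of $\hat\phi$, and set
\[
\tilde p=\max\{\hat p,\,1/(n_1\vee n_2)\}\le a,\qquad\hat r=\sqrt{\tilde p/T}\ge c/T .
\]
For $p\le a$ we have $\bar J_p\le CK_0$. So Lemma \ref{lem.lin}(i)--(ii) and \eqref{eq.flat} give $\sup_{0<p\le a}|Z(p)|/p^{k-1}=O_P(T^{-1/2})$. For either functional, it follows that
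\begin{equation}\label{eq.upper}
\hat\Theta\le\sqrt T\hat\phi(\hat p)\le Z(\hat p)\le\hat r\cdot O_P(1).
\end{equation}

\emph{Step 3: a linear lower bound on the bootstrap statistic.} For either functional, $\FF_{\hat B}(Z^*)\ge\int_0^{2a}Z^*\dd p$. Let $\gamma(u)=(2a-u)_+^{k+1}/(k+1)!$ and $K=-\gamma'$. Then
\[
\int_0^{2a}Z^*\dd p=\sqrt T\sum_j(-1)^j\int\{\gamma(\hat F_j^*)-\gamma(\hat F_j)\}\dd x .
\]
The linear part of this expression, expanded around $\hat F_j$, is
\[
V^*=\sqrt T\sum_j\frac{(-1)^{j+1}}{n_j}\sum_i(W_i^j-1)\hat H_j[K](X_i^j).
\]
Since $a\sqrt T\to\infty$, the Dvoretzky--Kiefer--Wolfowitz inequality shows that $\hat F_j$ and $\hat F_j^*$ are uniformly within $a$ of $F_j$ w.p.a.1. Points with $F_j\ge3a$ then contribute nothing. So the remainder is at most $\sqrt T\sum_j\int_{\{F_j<3a\}}(\hat F_j^*-\hat F_j)^2\dd x$ in absolute value. By \eqref{eq.flat}, the mean of this bound is at most $CT^{-1/2}\sum_j\int F_jK_0(F_j)\dd x\le C/T$. Hence
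\begin{equation}\label{eq.bootlower}
\FF_{\hat B}(Z^*)\ge V^*-\hat r\cdot O_P(1).
\end{equation}

\emph{Step 4: a positive statistic forces a large bootstrap variance.} Let $\hat s^2=E^*[(V^*)^2]$, and for $t\in(0,1)$ let
\[
D(t)=\sum_j(-1)^{j+1}\hat H_j[K](\hat Q_j(t))=\sum_j(-1)^{j+1}\int K(\hat F_j)1(t\le\hat F_j)\dd x .
\]
For uniform $U$, we have $\hat s^2\ge c\,Var(D(U))$. For independent samples this holds because $\lambda_1,\lambda_2\ge c$. For matched pairs it holds because sorting both samples maximizes the sample covariance of the two nonincreasing transforms.

Define $\hat A$ like $A$, using $\hat F_j$. It is constant on $(0,1/(n_1\vee n_2)]$, so $\hat A(\tilde p)=\hat A(\hat p)>0$. Let
\[
\psi(u)=\frac{(1-u/a)_+^k-(1-u/\tilde p)_+^k}{(2a-u)^k}\quad(u\le a),\qquad\psi(u)=0\quad(u>a).
\]
This function is Lipschitz, and $\psi(0)=\psi(1)=0$. Also $|\psi'|\le Ca^{-k}\{a^{-1}1_{[0,a]}+\tilde p^{-1}1_{[0,\tilde p]}\}$, so $\|\psi'\|_2\le Ca^{-k}/\sqrt{\tilde p}$. By \eqref{eq.neg}, Fubini's theorem, and the Cauchy--Schwarz inequality with $\int_0^1\psi'=0$,
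\[
\frac{cM}{\sqrt Ta^k}\le\hat A(\tilde p)-\hat A(a)=\sum_j(-1)^{j+1}\int(K\psi)(\hat F_j)\dd x=\int_0^1\psi'D\dd t\le\frac{C\hat s}{a^k\sqrt{\tilde p}} .
\]
Thus $\hat s\ge cM\hat r$. Together with \eqref{eq.upper} and \eqref{eq.bootlower}, this gives
\begin{equation}\label{eq.pvalue}
\PP^*\big(\FF_{\hat B}(Z^*)>\hat\Theta\big)\ge\PP^*\big(V^*>M^{-1/2}\hat s\big)-o_P(1).
\end{equation}

\emph{Step 5: Poissonization.} Given the data, write $V^*/\hat s=\sum_iy_iW_i$, where $i$ runs over observations or pairs. We may take the $y_i$ to sum to zero within each resampled group, and then $\sum_iy_i^2=1$. A group of size $n'$ contributes the sum of $n'$ independent uniform draws from its $y_i$. Replace this number of draws by an independent Poisson($n'$) number $N'$. The weights become independent Poisson(1) variables. The change in the sum has second moment at most $E|N'-n'|/n'\le1/\sqrt{n'}$.

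By Lemma \ref{lem.poisson}, the right side of \eqref{eq.pvalue} is therefore at least $\alpha_0-o_P(1)$. When the left side exceeds $\alpha$, we have $\hat c(\hat B)\ge\hat\Theta$ and the test does not reject.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.main}]
(i). We show that $\limsup_n\pi_n(P_n)\le\alpha$ for every sequence $P_n\in\mathcal P_\kappa^0$. Let $B$ be as in \eqref{eq.B}. By \eqref{eq.reduce} and Lemma \ref{lem.gauss}, the bound holds along any subsequence on which $\sqrt T\rho(B)/\nu(B)\to\infty$.

In the downward case, \eqref{eq.Jdown} gives $|\phi(p)|\le q/\kappa$. So, for large $n$, $B$ contains every $p$ with $q\le q_n:=\kappa M/\sqrt T$. By \eqref{eq.Jdown} and Lemma \ref{lem.s}(ii), $\rho(B)\ge c\FF_B(q\omega)$. Since $\omega$ is nondecreasing in $q$, we have $\FF_{B\cap\{q\ge q_n/2\}}(\omega)\ge\nu(B)/2>0$. Hence $\sqrt T\rho(B)/\nu(B)\ge cM\to\infty$.

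In the upward case, $\sqrt T\rho(B)/\nu(B)$ equals $\Gamma_n$ for $\mathcal I$. For $\mathcal S$ it equals $\sqrt Ts(\bar J_{p_0})$, which is at least $\Gamma_n$ because $K_B\le\bar J_{p_0}\int_B\omega\dd p$. Every subsequence has a further subsequence on which $\Gamma_n$ diverges or is bounded. Lemma \ref{lem.gauss} covers the first case and Lemma \ref{lem.flat} the second.

For the matching lower bound, apply (ii) with $X^1,X^2$ independent and uniform on $\{0,1\}$.

(ii). Let $B'=\{p:\phi(p)\ge-(\tau_n/\sqrt T)^{1/2}\}$. By \eqref{eq.v} and Lemma \ref{lem.lin}(iii), w.p.a.1,
\[
B_0\subset\hat B\subset B',\qquad\FF_{B_0}(Z)\le\hat\Theta\le\FF_{B'}(Z).
\]
As $\phi$ is fixed and continuous, $B'\to B_0$ in Hausdorff distance and the measure of $B'\setminus B_0$ tends to zero. The functions $p\mapsto s_j(J_p)^2$ are fixed and uniformly continuous. So $Z$ is asymptotically equicontinuous, by \eqref{eq.osc} and Lemma \ref{lem.lin}(i). Hence $\epsilon_n=\FF_{B'}(Z)-\FF_{B_0}(Z)=o_P(1)$, and
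\[
\PP\big(\FF_{B'}(Z)-\epsilon_n>\hat c(B')\big)-o(1)\le\pi_n(P)\le\PP\big(\FF_{B_0}(Z)+\epsilon_n>\hat c(B_0)\big)+o(1).
\]
Since $\rho(B')\ge\rho(B_0)\ge c$ and $\nu\le1$, both bounds tend to $\alpha$ by Lemma \ref{lem.gauss}.

(iii). Lemma \ref{lem.lin}(iii) gives $\hat c(\hat B)=O_P(1)$ and $\hat\Theta\ge\sqrt T\FF(\phi)-O_P(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.sharp}]
(i). We construct a discrete pair and then smooth it.

\emph{Construction.} For $l\ge0$, let $x_l=4^{-l}$, $\delta_l=1/(l+1)$ and $y_l=(1+\delta_l/4)x_l$. Choose integers $N_0=1<N_1<\cdots$ recursively, with $\epsilon_l=\delta_l/N_l$ and $N_{l+1}\ge16/\epsilon_l$. Further lower bounds on $N_l$, depending only on earlier choices, are imposed below. Set
\[
Q_1=x_l\text{ on }(1/N_{l+1},1/N_l]\quad(l\ge0),\qquad Q_2=y_l\text{ on }(\epsilon_l,\epsilon_{l-1}]\quad(l\ge1).
\]
On $(1/N_{l+1},\epsilon_l]$ we have $Q_2-Q_1\le-x_l/2$. On $(\epsilon_l,1/N_l]$ we have $Q_2-Q_1=\delta_lx_l/4$, with integral at most $\epsilon_lx_l/4$. So $\int_0^t(Q_2-Q_1)\le0$ for all $t$, and this integral is at most $-\epsilon_lx_l/32$ for $t\in[\epsilon_l/8,\epsilon_l/4]$. Integrating $k-1$ more times shows that $\mathrm H_0$ holds. It also shows that $\phi\le-c_l$ on $[\epsilon_l/4,1]$, where $c_l>0$ does not depend on $N_{l+1},N_{l+2},\ldots$.

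\emph{Rejection at $n=N_l$.} Put $a=\epsilon_{l-1}/4$. If $N_l$ grows fast enough, the following hold with probability tending to one as $l\to\infty$.
\begin{itemize}
\item No $X_i^1$ is below $x_l$, and no $X_i^2$ is below $y_l$.
\item $\hat F_1(x_{l-1})\ge2a$ and $\hat F_2(y_l)\ge2a$.
\item $\sqrt T\hat\phi<-\tau_n(\sqrt\xi+16)$ on $[a,1]$, by Lemma \ref{lem.lin}(iii). By \eqref{eq.v}, this implies $\hat B\subset[0,a]$.
\end{itemize}
Let $N$ count the $X_i^1$ equal to $x_l$. It converges in law to a Poisson(1) variable. For $p\le a$,
\[
k!\,\hat\phi(p)=x_l\{\delta_lp^k/4-3(p-N/n)_+^k\}.
\]
If $N\ge1$, then $\FF_{[0,a]}(\hat\phi)\ge t_l$ for some nonrandom $t_l>0$.

By Hoeffding's inequality, outside an event of conditional probability at most $2\ee^{-2na^2}$, we have $\hat F_1^*(x_{l-1})\ge a$ and $\hat F_2^*(y_l)\ge a$. The same formula then holds for $\hat\phi^*$, with $N^*\sim\mathrm{Bin}(n,N/n)$ in place of $N$. Therefore
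\begin{equation}\label{eq.zero}
\PP^*(Z^*\le0\text{ on }[0,a])\ge\PP^*(N^*\le N)-2\ee^{-2na^2}.
\end{equation}
If $N=1$, then
\[
\PP^*(N^*\le1)=\Big(1-\frac1n\Big)^{n-1}\Big(2-\frac1n\Big)=\frac2\ee\Big(1+\frac1{24n^2}+O(n^{-3})\Big).
\]
If $N=2$, then $\PP^*(N^*\le2)\to5/\ee^2>1-1/\ee$. For $N_l$ large enough, \eqref{eq.zero} thus exceeds $2/\ee$ when $N=1$ and exceeds $1-1/\ee$ when $N=2$.

For $\alpha\in[\alpha_0,1/\ee)$, the critical value is zero when $N=1$. The test rejects with probability at least $1/\ee-o(1)$. For $\alpha\in[1/\ee,1/2)$, the critical value is zero when $N\in\{1,2\}$. The test rejects with probability at least $3/(2\ee)-o(1)$, and $3/(2\ee)>1/2$.

\emph{Smoothing.} Choose $0<\eta_l<\min\{t_l/6,1\}$ for $l\ge1$, and let $\eta_0=1$. Let $V_l$ have a density that is continuous on $\mathbb R$ and positive exactly on $(1,8)$, with $\PP(V_l>1+\eta_l\wedge\eta_{l+1})\le N_{l+1}^{-2}$. Replace each observation $X^1=x_l$ by $x_lV_l$ and each $X^2=y_l$ by $y_l/V_l$, using independent copies of $V_l$. The new densities are locally finite sums of continuous functions with overlapping supports. They are continuous and positive on $(0,8)$ and $(0,y_1)$, respectively.

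This change increases $X^1$ and decreases $X^2$. So $\phi$ and $\hat\phi$ decrease, and both $\mathrm H_0$ and the inclusion $\hat B\subset[0,a]$ persist. At $n=N_l$, w.p.a.1, all multipliers of index $l$ or $l-1$ are at most $1+\eta_l$. Second-sample observations of index below $l$ then stay above $y_l$, since $y_{l-1}/2>y_l$ and $y_{l-2}/8>y_l$. On the events used above, the empirical and bootstrap quantile functions therefore move by at most $\eta_l$ on $(0,a]$. In the cases where rejection was established, we now have
\[
\hat\Theta\ge\sqrt T(t_l-2\eta_l)>4\sqrt T\eta_l\ge\hat c(\hat B),
\]
so the test still rejects.

(ii). Let $\theta=\log n$ and $y=n\tau_n$, and set
\begin{align*}
Q_1(t)&=1+1(t>1/2)+\theta^4y\,1\big(t>1-1/(\theta n)\big),\\
Q_2(t)&=1(t>1/2)+y\,1(t>1-\theta/n).
\end{align*}
The spread and moment claims are immediate. Here $J_p(t)=\min\{q,1-t\}$. Let $h_q(z)=\int_0^z\min\{q,u\}\dd u$. Then $h_q(\theta^2z)\le\theta^4h_q(z)$ for $\theta\ge1$, which gives $\mathrm H_0$.

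W.p.a.1 the first sample contains no observation from its top atom. The second contains $N=\theta(1+o_P(1))$ from its own. Uniformly in $q$,
\[
\hat\phi(p)=-h_q(1)+yh_q(N/n)+q\,O_P(n^{-1/2}).
\]
We have $q/2\le h_q(1)\le q$ and $yh_q(N/n)\le\tau_nN^2/(2n)$, with equality in the latter at $q=N/n$. Hence $\mathcal S(\hat\phi)\ge(1/2+o_P(1))\tau_n\theta^2/n$.

Each $\hat H_2[J_p](X_i^2)$ is a term bounded by one, plus a constant of size at most $\tau_nN$ times the indicator that $X_i^2$ is not in the top atom. Thus $\|\hat v\|_\infty\le C(1+\tau_nN^{3/2}/\sqrt n)=O_P(1)$, and $q=O_P(\tau_n/\sqrt n)$ uniformly on $\hat B$. With $N^*$ the bootstrap count,
\[
\sup_{\hat B}|\hat\phi^*-\hat\phi|\le O_P(\tau_n/n)+\tau_n|(N^*)^2-N^2|/(2n)=O_P(\tau_n\theta^{3/2}/n).
\]
So $\hat c(\hat B)/\hat\Theta\to0$ in probability.

(iii). Let $\epsilon=n_2^{-2}$. Let $F_1$ put masses $1/4,3/4$ at $1,3$, and let $F_2$ put masses $\epsilon,1/2-\epsilon,1/2$ at $0,1+\epsilon,3$. Then $\int_0^t(Q_2-Q_1)\le0$ for all $t$, so $\mathrm H_0$ holds. Also $\phi\le-c$ on $[1/3,1]$.

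W.p.a.1, $\hat B\subset[0,1/3]$, both $\hat Q_2$ and its bootstrap version equal $1+\epsilon$ on $(0,1/3]$, and $\hat\phi(p)=\epsilon p^k/k!$ on $[0,1/5]$. Thus $\hat\Theta\ge c\epsilon\sqrt T$. Only the first sample contributes to $Z^*$ on $\hat B$, so $\hat c(\hat B)=O_P(\sqrt{T/n_1})=o_P(\epsilon\sqrt T)$.
\end{proof}

\end{document}
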